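\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\En}{\mathcal E}

\begin{document}
\title{How Small Must the Angles Be? Size-Dependent Limits for Local Stability of Complex Droop Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complex droop control, or dispatchable virtual oscillator control (dVOC), yields a stable linear system when the power flow is linearized in the complex angles. We ask how small the steady-state angle differences must be for the nonlinear closed loop to inherit this stability locally. We consider $N$ converters with identical gains and filtered logarithmic voltage regulation, on a static network whose impedance angles differ from the rotation angle of the controller by at most $\epsilon\le\pi/4$. For voltage ratios up to two, the largest angle spread that guarantees local stability for all topologies, setpoints, gains, and filter constants is of exact order $1/(\sqrt N+N\epsilon)$. The lower bound comes from an explicit condition that needs no time-scale separation. The upper bound comes from rings that oscillate under a slow filter. No fixed choice of gains restores a size-independent limit: even standard unfiltered dVOC has unstable nominal steady states with flat voltages and arbitrarily small angles. A size-independent criterion does hold if $\epsilon=0$, the filter is absent, and the loading is moderate relative to the voltage gain. None of these three assumptions can be removed.
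\end{abstract}

\begin{IEEEkeywords}
Complex droop control, dVOC, linear complex power flow, scalability, small-signal stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{mall} angle differences are the usual sign of a secure operating point in an AC power system. For first-order phase models with fixed voltage amplitudes, this rule is a theorem. A synchronous state of a lossless network is locally stable whenever the angle across every line is below $\pi/2$, whatever the size and topology of the network \cite{survey}. In that setting the linear (dc) power flow can even be turned into a rigorous certificate of phase locking \cite{bacic-dc}.

Grid-forming converters regulate amplitude and phase together. A prominent scheme is dispatchable virtual oscillator control (dVOC) \cite{colombino,gross}. Using complex frequency \cite{milano}, He, H\"aberle, and D\"orfler \cite{source} recast dVOC as a complex droop control and equip it with a filtered logarithmic voltage regulator. They also introduce a \emph{linear complex power flow}, the analogue of the dc power flow for complex angles, and prove that the resulting linear closed loop is stable for all gains \cite[Th.~3]{source}. To draw conclusions about the converters, they assume separated time scales and sufficiently small angle differences. How small is not quantified.

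Existing results on the nonlinear dynamics do not settle this point. Almost global stability of unfiltered dVOC is proved in \cite{colombino,gross} for nominal steady states and uniform $r/\ell$ ratios. The closest work, \cite{nonlinear}, extends it to non-uniform networks and to drooped states with suitably matched voltage setpoints. These conditions bound the voltage gain by the algebraic connectivity, which is small in large sparse networks. The passivity conditions of \cite{passivity} apply to grid-connected systems. The small-signal criteria of \cite{niehues,bacic-graph} assume lossless or uniform lines and an exact voltage droop relation, and \cite{niehues} notes that its theorem covers dVOC only without load.

In this paper, we determine the admissible angle spread up to an absolute constant factor. For $N$ converters with identical gains, static lines with impedance-angle mismatch at most $\epsilon\le\pi/4$, and voltage ratios up to two, the largest spread $\delta^\star$ that guarantees \emph{local} stability for all networks and all tunings satisfies
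\begin{equation}\label{eq-main}
\frac{1}{10(\sqrt N+N\epsilon)}\le\delta^\star(N,\epsilon)\le\frac{90}{\sqrt N+N\epsilon}.
\end{equation}
The limit thus shrinks like $N^{-1/2}$ in matched networks and like $N^{-1}$ under a fixed mismatch. We further show that complex droop control has no counterpart of the $\pi/2$ rule for any fixed tuning, including that of standard dVOC. Finally, we give a size-independent criterion for matched lines, no filter, and moderate loading, and show that it needs all three assumptions. To our knowledge, these limits have not been identified before.

\textit{Notation:} The imaginary unit is $j$. We write $\one$ for the vector of ones, $\mathbf e_k$ for the $k$th unit vector, and $(\cdot)\herm$ for the conjugate transpose. The real $2\times2$ matrix of the counterclockwise rotation by $\phi$ is $R(\phi)$. All constants in $O(\cdot)$ are absolute.

\section{System Description and Problem Statement}

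\textit{1) Power Network:} We use the model of \cite{source}. A connected static network joins $N\ge2$ converters. Shunt loads are absorbed into the setpoints, so the admittance matrix $Y$ is symmetric with zero row sums. Let $\varphi$ be the rotation angle of the controller. For each line we write
\begin{equation}
-e^{j\varphi}Y_{kl}=w_{kl}e^{j\epsilon_{kl}},\qquad w_{kl}>0,
\end{equation}
and call $w_{kl}$ its \emph{weight} and $\epsilon_{kl}$ its \emph{mismatch}. The impedance angle is $\varphi-\epsilon_{kl}$. For $\varphi=\pi/4$, every mismatch in $[-\pi/4,\pi/4]$ is therefore realized by an $RL$ line. The second smallest eigenvalue of the Laplacian with weights $w_{kl}$ is $\lambda_2$.

The terminal voltages are $v_k=e^{\vartheta_k}$, with complex angles $\vartheta_k=u_k+j\theta_k$. The conjugate normalized power $\bar\varsigma_k=(Yv)_k/v_k$ obeys
\begin{equation}\label{eq-flow}
e^{j\varphi}\bar\varsigma_k=\sum\nolimits_l w_{kl}e^{j\epsilon_{kl}}\bigl(1-e^{\vartheta_l-\vartheta_k}\bigr),
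\end{equation}
where $l$ runs over the neighbors of $k$.

\textit{2) Complex Droop Control:} With common gains $\eta,\alpha>0$ and a filter constant $\tau\ge0$, the converters follow \cite{source}
\begin{equation}\label{eq-control}
\begin{aligned}
\dot\vartheta_k&=j\omega_0+\eta e^{j\varphi}(\bar\varsigma_k^\star-\bar\varsigma_k)+\eta\alpha(u_k^\star-u_{f,k}),\\
\tau\dot u_{f,k}&=u_k-u_{f,k}.
\end{aligned}
\end{equation}
For $\tau=0$, we read $u_{f,k}=u_k$.

\textit{3) Problem Statement:} In a \emph{steady state}, the amplitudes are constant, $u_f=u$, and all phases rotate at one frequency $\omega_s$, which may differ from $\omega_0$. The steady state is \emph{nominal} if $\bar\varsigma_k=\bar\varsigma_k^\star$ and $u_k=u_k^\star$ for all $k$. Any vector of nonzero voltages is a nominal steady state for suitable setpoints.

We call a steady state \emph{stable} if its Jacobian has an algebraically simple zero eigenvalue and all other eigenvalues have negative real parts. This gives local exponential stability modulo a common rotation. We call it \emph{unstable} if some eigenvalue has a positive real part.

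\begin{definition}
A steady state is of \emph{class} $(\delta,\epsilon,\nu)$ if $|\theta_k-\theta_l|\le\delta$ and $|v_k/v_l|\le\nu$ for all pairs of nodes, and $|\epsilon_{kl}|\le\epsilon$ for all lines. The \emph{angle limit} $\delta^\star(N,\epsilon)$ is the supremum of those $\delta\in[0,\pi/4]$ for which every steady state of class $(\delta,\epsilon,2)$ is stable, for all connected $N$-converter networks, all setpoints, and all $\eta,\alpha>0$, $\tau\ge0$.
\end{definition}

The bound $\delta$ applies to all pairs of nodes, so angles cannot accumulate along paths or around cycles. Our aim is to determine $\delta^\star$.

\section{System Reformulation}

\subsection{Linearization in Complex-Angle Coordinates}

From now on, $v_k$, $\theta_k$, and $\bar\varsigma_k$ are steady-state values in the rotating frame. Let $\xi=x+jy$ and $x_f$ be the deviations of $\vartheta$ and $u_f$. With time measured in units of $1/\eta$, \eqref{eq-flow} and \eqref{eq-control} give
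\begin{equation}\label{eq-lin}
\dot\xi=-M\xi-\alpha x_f,\qquad \eta\tau\dot x_f=x-x_f,
\end{equation}
where
\begin{equation}\label{eq-a}
(M\xi)_k=\sum\nolimits_l a_{kl}(\xi_k-\xi_l),\quad a_{kl}=w_{kl}e^{j\epsilon_{kl}}\frac{v_l}{v_k}.
\end{equation}
The system \eqref{eq-lin} is only real-linear. A number $s$ with $\re s\ge0$ is an eigenvalue exactly when there are vectors $\zeta_k=(x_k,y_k)\trans\in\mathbb C^2$, not all zero, such that
\begin{equation}\label{eq-modal}
Z\zeta_k+\sum\nolimits_l|a_{kl}|R(\arg a_{kl})(\zeta_k-\zeta_l)=0
\end{equation}
for all $k$. Here
\begin{equation}\label{eq-z}
Z=\diag(z_1,z_2),\quad z_1=s+\frac{\alpha}{1+\eta\tau s},\quad z_2=s.
\end{equation}

\subsection{A Symmetric Form}

The coefficients $a_{kl}$ are not symmetric, but $v_k^2a_{kl}$ are. Multiplying by $v_k^2$ is the complex version of the classical ground-state transform. Consider class $(\delta,\epsilon,\nu)$ with $\delta+\epsilon<\pi/2$, and rotate the frame so that $|\theta_k|\le\delta/2$. Define
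\begin{gather*}
T_0=\tan\delta,\quad T_1=\tan(\delta+\epsilon),\quad d_k=|v_k|^2\cos2\theta_k,\\
D=\diag(d_k),\qquad B=\diag(\tan2\theta_k).
\end{gather*}
Let $K$ and $H$ be the real symmetric Laplacians with weights $c_{kl}=\re(v_k^2a_{kl})$ and $h_{kl}=\im(v_k^2a_{kl})$.

\begin{proposition}\label{prop-sym}
We have $d_k>0$, $c_{kl}>0$, $|B_{kk}|\le T_0$, and $|h_{kl}|\le T_1c_{kl}$. Moreover, \eqref{eq-modal} is equivalent to the following equations with $c=0$:
\begin{subequations}\label{eq-sym}
\begin{align}
(z_1D+K)x-Hy-DB(z_2y+c\one)&=0,\label{eq-sym1}\\
(z_1DB+H)x+Ky+D(z_2y+c\one)&=0.\label{eq-sym2}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}
The argument of $v_k^2a_{kl}$ is $\epsilon_{kl}+\theta_k+\theta_l$, which gives the bounds. For \eqref{eq-sym}, multiply \eqref{eq-modal} by $|v_k|^2R(2\theta_k)$.
\end{proof}

The scalar $c$ will serve to exclude a Jordan block at zero.

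\begin{remark}\label{rem-tests}
Both linear tests of \cite{source} are passed whenever $2\delta+\epsilon<\pi/2$. The linear complex power flow replaces $v_l/v_k$ by $1$ in \eqref{eq-a}, and the resulting system is stable by \cite[Th.~3]{source}. The fast system, with $u_f$ frozen at the steady state, has a matrix similar to $j\omega_sI-\eta M$. If $M\xi=\mu\xi$, then
\[
\mu\,\xi\herm D(I+jB)\xi=\xi\herm(K+jH)\xi .
\]
By the usual numerical-range argument, either $\xi$ is constant or $\mu\ne0$ and $|\arg\mu|\le2\delta+\epsilon$. The zero eigenvalue is simple, because its left eigenvector $(v_k^2)$ has a nonzero sum. Hence \cite[Condition~1]{source} holds.
\end{remark}

\begin{remark}\label{rem-standard}
Standard dVOC has no filter and uses the voltage error $1-|v_k|/v_k^\star$ \cite{colombino} or $1-|v_k|^2/v_k^{\star2}$ \cite{gross}. At a nominal steady state its linearization is \eqref{eq-lin} with $\tau=0$ and gain $\alpha$ or $2\alpha$, respectively. Our results for $\tau=0$ apply to it at such states.
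\end{remark}

\section{Stability Analysis and Results}

\subsection{A Sufficient Condition Without Time-Scale Separation}

\begin{condition}\label{cond}
The steady state is of class $(\delta,\epsilon,\nu)$ with $\delta+\epsilon<\pi/2$, and
\begin{equation}\label{eq-cond}
T_0\,(1+T_1/2)\,(1+T_0+T_1\chi)<1,
\end{equation}
where
\[
\chi=\frac{\nu}{\sqrt{\cos(\delta+\epsilon)}}\,\min\Bigl\{N,\sqrt{1+\alpha/\lambda_2}\Bigr\}.
\]
\end{condition}

\begin{theorem}\label{th-safe}
Under Condition~\ref{cond}, the steady state of \eqref{eq-control} is stable for all $\eta>0$ and $\tau\ge0$.
\end{theorem}

All theorems are proved in the Appendix. For small angles and nearly flat voltages, \eqref{eq-cond} reads approximately
\[
\delta(\delta+\epsilon)\min\bigl\{N,\sqrt{1+\alpha/\lambda_2}\bigr\}<1 .
\]
The first alternative involves neither the gains nor the line weights. The second does not involve $N$, and in matched networks it permits gains $\alpha$ of order $\lambda_2/\delta^4$. At a nominal steady state, \cite[Condition~3]{nonlinear} requires $\alpha<\lambda_2$, although its conclusion is almost global whereas ours is local. Theorem~\ref{th-safe} needs no consistency of the power or voltage setpoints.

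\subsection{Sharpness of the Dependence on Network Size}

The product $N\delta(\delta+\epsilon)$ also governs the onset of instability.

\begin{theorem}\label{th-ring}
Let $0<\delta<\pi/4$, $0\le\epsilon\le\pi/4$, and $\Theta=\tan\delta\,\sin(\delta+\epsilon)$. Suppose that $n=\lfloor N/3\rfloor\ge3$ satisfies
\begin{equation}\label{eq-ring}
\cot\frac\pi n>1+\frac{4\cos\delta\cos\epsilon}{\Theta},
\end{equation}
which holds in particular if $N\Theta\ge56$. Fix $\eta,\alpha>0$. For every sufficiently large $\tau$, there is an $N$-converter network with an unstable nominal steady state of class $(\delta,\epsilon,1)$. The network is a ring with at most two pendant nodes, and $\max_k|\bar\varsigma_k|\to0$ as $\tau\to\infty$.
\end{theorem}

A slow filter gives the voltage loop a lightly damped resonance. At the resonant frequency, the power flow makes the couplings in the two directions around the ring differ by an imaginary amount of order $\Theta$. A wave with wavenumber $\phi$ is then amplified in proportion to $\Theta\phi$ and damped in proportion to $\phi^2$, so long waves grow. The same competition underlies the scale fragility of higher-order consensus on directed rings \cite{tegling}. Here the lines are reciprocal, and the operating point creates the direction.

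\begin{corollary}\label{cor}
For $N\ge2$ and $0\le\epsilon\le\pi/4$, the angle limit satisfies \eqref{eq-main}.
\end{corollary}
\begin{proof}
Put $\delta=c/(\sqrt N+N\epsilon)$ and $a=\sqrt N/(\sqrt N+N\epsilon)$. Then $N\delta(\delta+\epsilon)=c^2a^2+c(1-a)$. This is at least $c-1/4$, and it is at most $c$ if $c\le1$.

For $c=1/10$ we have $\delta<0.071$ and $\delta+\epsilon<0.857$. Hence $T_0\le1.01\delta$, $T_1\le1.35(\delta+\epsilon)<1.16$, and $\chi\le2.48N$ for $\nu=2$. The left-hand side of \eqref{eq-cond} is at most $1.58\,(0.078+0.34)<1$, so Theorem~\ref{th-safe} gives the lower bound.

For $c=90$, there is nothing to prove if $\delta\ge\pi/4$. Otherwise $N\Theta\ge(2/\pi)N\delta(\delta+\epsilon)>56$, and Theorem~\ref{th-ring} applies.
\end{proof}

\subsection{Instability for Every Fixed Controller}

Theorem~\ref{th-ring} uses a slow filter, so one may hope that a good tuning removes the dependence on $N$. It does not.

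\begin{theorem}\label{th-fixed}
There is an absolute constant $C$ with the following property. For all $\alpha>0$ and $0<\delta\le\pi/4$, there are connected networks of at most $C\delta^{-49}$ converters with
\begin{itemize}
\item[(a)] a nominal steady state of class $(\delta,\delta,1)$ that satisfies $\max_k|\bar\varsigma_k|\le\alpha\delta$, and
\item[(b)] a nominal steady state of class $(\delta,0,1)$,
\end{itemize}
respectively, whose Jacobians have a positive real eigenvalue for all $\eta>0$ and $\tau\ge0$.
\end{theorem}

By Remark~\ref{rem-standard}, this includes standard dVOC. In (a), the angles, the mismatch, and the loading are all arbitrarily small. In (b), the lines are uniform and the setpoints consistent, as assumed in \cite{colombino,gross}; the gain conditions of those papers necessarily fail.

The construction borrows the idea of the $RC$ phase-shift oscillator \cite{ginzton}. A ladder rotates a perturbation slightly at each rung until its sign is reversed, and a long, slightly non-reciprocal chain acts as the buffer. The exponent $49$ is not optimized. It shows that the admissible spread decays like a power of $N$ for every fixed controller, but we do not determine the optimal power in that setting.

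\begin{remark}
For small $\delta$, the unstable states of Theorems~\ref{th-ring} and~\ref{th-fixed} pass both linear tests, by Remark~\ref{rem-tests}. This does not contradict the theorems of \cite{source}, which concern the two linear models. It shows that small angles alone do not carry their verdict over to \eqref{eq-control}.
\end{remark}

\subsection{A Size-Independent Criterion}

Let $\rho_k=\im(e^{j\varphi}\bar\varsigma_k)$. For $\varphi=\pi/2$, this is the normalized active power that node $k$ feeds into the lines.

\begin{theorem}\label{th-metzler}
A steady state with angle spread at most $\delta<\pi/2$ is stable, for any $N$ and any voltage ratios, if
\begin{itemize}
\item[(i)] all mismatches are zero,
\item[(ii)] $\tau=0$, and
\item[(iii)] $2|\rho_k|<\alpha\cos\delta$ for all $k$.
\end{itemize}
\end{theorem}

No assumption can be dropped, however small $\delta>0$ is. Theorem~\ref{th-fixed}(a) with $\tau=0$ gives unstable states satisfying (ii) and (iii). Theorem~\ref{th-ring} with $\epsilon=0$ gives unstable states satisfying (i) and (iii). Theorem~\ref{th-fixed}(b) with $\tau=0$ gives unstable states satisfying (i) and (ii).

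\section{Case Studies}

Table~\ref{tab} evaluates \eqref{eq-cond}, with $\nu=1.1$, and \eqref{eq-ring}. The entries come from these formulas and involve no simulation.

\begin{table}[h]
\caption{Guaranteed stability and existence of unstable rings}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$\delta$ & $\epsilon$ & Stable, any $\alpha$ & Stable, any $N$ & Unstable ring\\
\hline
$10^\circ$ & $0$ & $N\le20$ & $\alpha\le400\lambda_2$ & $N=1224$\\
$5^\circ$ & $0$ & $N\le102$ & $\alpha\le10^4\lambda_2$ & $N=4935$\\
$5^\circ$ & $10^\circ$ & $N\le29$ & $\alpha\le890\lambda_2$ & $N=1644$\\
\hline
\end{tabular}
\end{table}

\textit{1) Effect of Spread and Mismatch:} In matched networks with flat voltages, the thresholds on $N\delta^2$ in Theorems~\ref{th-safe} and~\ref{th-ring} tend to $1$ and $12\pi$ as $\delta\to0$. The critical spread is thus located within a factor of about six. At $\delta=5^\circ$, a mismatch of $10^\circ$ reduces both size thresholds roughly threefold.

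\textit{2) Unfiltered Control With Matched Lines:} For the gain $\alpha=5$ used in \cite{source} and $|\rho_k|\le1$, Theorem~\ref{th-metzler} certifies every spread up to $66^\circ$ in networks of any size.

\section{Conclusion}

For complex droop control with identical gains on static networks, with mismatch $\epsilon\le\pi/4$ and voltage ratios up to two, the angle spread that guarantees local stability under every tuning is of order $1/(\sqrt N+N\epsilon)$. Below this scale, the linear complex power flow gives the correct local verdict without time-scale separation. Above it, the verdict can be wrong. Our unstable networks are worst-case constructions with very unequal lines, and their growth rates can be very small. They limit what an angle-based certificate can promise and are not meant to represent typical grids. The optimal exponent for a fixed controller and the size of the region of attraction under Condition~\ref{cond} remain open.

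\appendix

We write $\|f\|^2=f\herm Df$, $\|f\|_*^2=f\herm D^{-1}f$, and $\En(f)=f\herm Kf$. By Proposition~\ref{prop-sym} and the Cauchy--Schwarz inequality over the lines,
\begin{equation}\label{eq-cs}
|f\herm Hg|\le T_1\sqrt{\En(f)\En(g)}.
\end{equation}
The first lemma rests on the classical fact that no node of a resistive network carries more than the total injected current.

\begin{lemma}\label{lem-flow}
For all $f\in\mathbb C^N$,
\[
\|Hf\|_*\le T_1\frac{\nu N}{\sqrt{\cos\delta}}\|Kf\|_*.
\]
\end{lemma}
\begin{proof}
The matrices are real, so we may take $f$ real. Fix $k$ and let $S=\{l:f_l\ge f_k\}$. Then
\[
\sum_{l\in S}(Kf)_l=\sum_{l\in S,\,m\notin S}c_{lm}(f_l-f_m)\ge\sum_{m:f_m<f_k}c_{km}(f_k-f_m).
\]
The left-hand side is at most $\|Kf\|_1/2$, since the entries of $Kf$ sum to zero. Adding the same bound for $-f$ gives $\sum_mc_{km}|f_k-f_m|\le\|Kf\|_1$. Thus $|(Hf)_k|\le T_1\|Kf\|_1$, and
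\[
\|Hf\|_*^2\le T_1^2\Bigl(\sum\nolimits_kd_k^{-1}\Bigr)\Bigl(\sum\nolimits_kd_k\Bigr)\|Kf\|_*^2 .
\]
Finally, $d_k/d_l\le\nu^2/\cos\delta$ for all $k,l$.
\end{proof}

\begin{lemma}\label{lem-energy}
Assume Condition~\ref{cond}. Let $\re z_1\ge0$, $\re z_2\ge0$, $z_1\ne0$, and $|z_2|\le|z_1|\le|z_2|+\alpha$. Every solution $(x,y,c)$ of \eqref{eq-sym} has $x=0$, $Ky=0$, and $z_2y+c\one=0$.
\end{lemma}
\begin{proof}
Choose $y_1$ with
\begin{equation}\label{eq-y1}
(z_2D+K)y_1=-Hx.
\end{equation}
This is possible because the matrix is invertible for $z_2\ne0$, while for $z_2=0$ we have $\one\trans Hx=0$. Set
\begin{gather*}
y_0=y-y_1,\qquad g=z_2y_0+c\one,\\
X_1=|z_1|\|x\|^2,\qquad X_2=|z_2|\|y_1\|^2.
\end{gather*}
By \eqref{eq-sym2}, $Dg+Ky_0=-z_1DBx$. The cross term $g\herm Ky_0=\bar z_2\En(y_0)$ has a nonnegative real part, so
\begin{equation}\label{eq-y0}
\|g\|^2+\|Ky_0\|_*^2\le T_0^2|z_1|^2\|x\|^2=T_0^2|z_1|X_1.
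\end{equation}

Multiply \eqref{eq-sym1} by $x\herm$ and \eqref{eq-y1} by $y_1\herm$. With $m=x\herm Hy_1$, we get
\begin{equation}\label{eq-two}
z_1\|x\|^2+\En(x)=m+r,\quad z_2\|y_1\|^2+\En(y_1)=-\bar m,
\end{equation}
where
\[
r=x\herm Hy_0+x\herm DBg+z_2x\herm DBy_1 .
\]
Adding the real parts in \eqref{eq-two} gives $\En(x)+\En(y_1)\le|r|$. Then $|m|\le T_1|r|/2$ by \eqref{eq-cs}. Since $|z+a|\ge|z|$ whenever $\re z\ge0$ and $a\ge0$, \eqref{eq-two} yields
\begin{equation}\label{eq-E}
X_1,\ X_2,\ \En(x),\ \En(y_1)\le E:=(1+T_1/2)|r|.
\end{equation}

We now bound the three terms of $r$. By \eqref{eq-y0}, the second has modulus at most $T_0^2E$. As $|z_2|\le|z_1|$, the third has modulus at most $T_0\sqrt{X_1X_2}\le T_0E$. For the first, Lemma~\ref{lem-flow} and \eqref{eq-y0} give
\[
|x\herm Hy_0|\le\|x\|\,\|Hy_0\|_*\le T_0T_1\frac{\nu N}{\sqrt{\cos\delta}}E .
\]
There is a second bound for this term. Let $\lambda$ be the smallest positive eigenvalue of $D^{-1}K$. By the min-max principle, $\lambda\ge\lambda_2\cos(\delta+\epsilon)/\nu^2$. We have $\lambda\En(y_0)\le\|Ky_0\|_*^2$ and
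\[
|z_2|\En(y_0)=|g\herm Ky_0|\le\tfrac12\bigl(\|g\|^2+\|Ky_0\|_*^2\bigr).
\]
With $|z_1|\le|z_2|+\alpha$ and \eqref{eq-y0}, these imply $\En(y_0)\le(\tfrac12+\alpha/\lambda)T_0^2X_1$. By \eqref{eq-cs},
\[
|x\herm Hy_0|\le T_0T_1\sqrt{\tfrac12+\alpha/\lambda}\;E .
\]
The two bounds together give $|x\herm Hy_0|\le T_0T_1\chi E$.

Therefore $E\le T_0(1+T_1/2)(1+T_0+T_1\chi)E$, and \eqref{eq-cond} forces $E=0$. By \eqref{eq-E}, $x=0$, $z_2y_1=0$, and $Ky_1=0$. By \eqref{eq-y0}, $g=0$ and $Ky_0=0$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-safe}]
Let $s$ be an eigenvalue with $\re s\ge0$. By \eqref{eq-z}, $\re z_1>0$ and $|z_1-z_2|\le\alpha$. For $c=0$, the system \eqref{eq-sym} is invariant under
\[
(x,y,z_1,z_2)\mapsto(y,-x,z_2,z_1).
\]
If $s\ne0$, both $z_1$ and $z_2$ are nonzero, and we may assume $|z_2|\le|z_1|$. Lemma~\ref{lem-energy} gives $x=y=0$, a contradiction.

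For $s=0$, the lemma shows that the eigenspace is spanned by $x=x_f=0$, $y=\one$. A generalized eigenvector mapped onto this vector would have $x_f=x$ and would solve \eqref{eq-sym} with $z_1=\alpha$, $z_2=0$, and $c=1$. The lemma excludes this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-ring}]
\textit{1) The network.} Arrange $n$ cells in a ring. Each cell has nodes $1,2,3$ with unit amplitudes and phases $0,0,\delta$. Lines $12$ and $23$ have zero mismatch and weights $\kappa w_0$ and $w_0$. Node $3$ is joined to node $1$ of the next cell with mismatch $-\epsilon$ and weight $\kappa\mu w_0$. The numbers $\kappa,\mu\in(0,1)$ will not depend on $\tau$, and
\[
w_0=\frac{1}{2\cos\delta}\sqrt{\frac{\alpha}{\eta\tau}}.
\]
Thus $|\bar\varsigma_k|\le2w_0\delta\to0$ as $\tau\to\infty$.

Measure time in units of $1/(\eta w_0)$, which removes $w_0$ from the weights. The variable $g=\alpha x_f/w_0$ enters $\dot\xi$ as $-g$ and obeys
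\[
\dot g=4\cos^2\!\delta\;x-g/(\eta\tau w_0).
\]
The last coefficient vanishes as $\tau\to\infty$. By continuity of eigenvalues, it suffices to prove that the limit system is unstable. Its nonzero eigenvalues are given by \eqref{eq-modal} with $Z=\diag(s+4\cos^2\!\delta/s,\;s)$.

\textit{2) Waves on the ring.} We seek a mode that is multiplied by $e^{j\phi}$, $\phi=2\pi/n$, from one cell to the next. Then \eqref{eq-modal} becomes
\begin{align*}
Z\zeta_1+\kappa(\zeta_1-\zeta_2)+\kappa\mu R(\delta-\epsilon)(\zeta_1-e^{-j\phi}\zeta_3)&=0,\\
Z\zeta_2+\kappa(\zeta_2-\zeta_1)+R(\delta)(\zeta_2-\zeta_3)&=0,\\
Z\zeta_3+R(-\delta)(\zeta_3-\zeta_2)\hspace{32mm}&\\
{}+\kappa\mu R(-\delta-\epsilon)(\zeta_3-e^{j\phi}\zeta_1)&=0.
\end{align*}
Write its $6\times6$ matrix as $F_0(s)+\kappa F_1$. At $s_0=2j\cos\delta$, we have $Z=\diag(0,s_0)$ and $Z'=\diag(2,1)$.

For $\kappa=0$, the difference of the last two equations is $(Z+2\cos\delta\,I)(\zeta_2-\zeta_3)=0$. Hence the kernel of $F_0(s_0)$ has dimension two. It is spanned by the columns of $V$, and the left kernel by the rows of $W$, where
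\[
V\trans=\begin{bmatrix}1&0&0&0&0&0\\0&0&1&0&1&0\end{bmatrix},\
W=\begin{bmatrix}1&0&0&0&0&0\\0&0&1&q&1&-q\end{bmatrix}.
\]
Indeed, $WF_0(s_0)=0$ reduces to $q(s_0+2\cos\delta)=2\sin\delta$, that is, $q=\frac{1-j}{2}\tan\delta$.

Take a Schur complement with respect to the invertible part of $F_0(s_0)$. As $\kappa\to0$, the function $\kappa^{-2}\det(F_0(s_0+\kappa\lambda)+\kappa F_1)$ converges locally uniformly in $\lambda$ to a nonzero multiple of $\det(\lambda WF_0'(s_0)V+WF_1V)$. The latter equals
\begin{equation}\label{eq-red}
\det\begin{bmatrix}2\lambda+1+\mu\gamma&-1-\mu\gamma e^{-j\phi}\\-1-\mu\beta e^{j\phi}&4\lambda+1+\mu\beta\end{bmatrix},
\end{equation}
with $\gamma=\cos(\delta-\epsilon)$ and
\[
\beta=\cos(\delta+\epsilon)+q\sin(\delta+\epsilon)=\cos(\delta+\epsilon)+\tfrac{1-j}{2}\Theta .
\]

\textit{3) The unstable root.} At $\mu=0$, \eqref{eq-red} equals $8\lambda^2+6\lambda$. Its simple root at zero continues as
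\[
\lambda=\tfrac\mu6\bigl[\beta(e^{j\phi}-1)+\gamma(e^{-j\phi}-1)\bigr]+o(\mu).
\]
The bracket has real part
\[
\tfrac12\Theta\sin\phi-\bigl(2\cos\delta\cos\epsilon+\tfrac12\Theta\bigr)(1-\cos\phi),
\]
which is positive exactly under \eqref{eq-ring}. Fix a small $\mu$ with $\re\lambda>0$. By Hurwitz's theorem, for small $\kappa$ there is an eigenvalue $s_0+\kappa\lambda+o(\kappa)$ with a positive real part. It persists when the remaining $N-3n$ converters are attached to a node of phase zero by sufficiently weak matched lines, at the same voltage as that node.

Finally, suppose $N\Theta\ge56$. Since $\Theta\le1$, we have $n\Theta\ge18$. Then $\cot(\pi/n)\ge n/\pi-1/2>5/\Theta$, which implies \eqref{eq-ring}.
\end{proof}

For Theorem~\ref{th-fixed}, we let a node stand for a group of converters. The next lemma says that instability can be produced whenever two injections of the same sign cancel each other.

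\begin{lemma}\label{lem-double}
Consider a connected network with unit amplitudes, coefficients \eqref{eq-a}, and positive integers $m_k$ called multiplicities. Let $J$ be the real matrix of the map
\[
(J\xi)_k=m_k\re\xi_k+\sum\nolimits_la_{kl}(\xi_k-\xi_l).
\]
Suppose that there are two nodes $o,o'$ such that
\begin{itemize}
\item[(i)] deleting the unknown $\im\xi_o$ and the row $\im(J\xi)_o$ leaves an invertible matrix, and
\item[(ii)] $J\xi=j(\gamma\mathbf e_o+\gamma'\mathbf e_{o'})$ for some $\xi$ and some $\gamma,\gamma'>0$.
\end{itemize}
Then for each $\alpha>0$ there is a connected network of $2\sum_km_k$ converters, with a nominal steady state of the same class, whose Jacobian has a positive real eigenvalue for all $\eta>0$ and $\tau\ge0$. Each converter stems from a node $k$ and satisfies $|\bar\varsigma|\le(\alpha/m_k)\sum_lw_{kl}|\theta_k-\theta_l|$.
\end{lemma}
\begin{proof}
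Let $\mathbf n$ be the real vector representing $j\one$. Then $J\mathbf n=0$, and $J$ has corank one by (i). Its adjugate is thus $\mathbf n\mathbf c\trans$, with $\mathbf c\trans J=0$. Let $c_k$ be the entry of $\mathbf c$ at the imaginary coordinate of node $k$. By (i), $c_o\ne0$. By (ii), $\gamma c_o+\gamma'c_{o'}=0$. Hence $c_i<0$ for some node $i$.

Take two copies of the network and join the two copies of $i$ by a matched line of weight $\kappa$. On perturbations that have opposite signs in the two copies, the map becomes $J+2\kappa\Pi$, where $\Pi$ projects onto the two coordinates of node $i$. By Jacobi's formula,
\[
\det(J+2\kappa\Pi)=2\kappa c_i+o(\kappa).
\]
Fix $\kappa>0$ so that this is negative.

Now replace each node $k$ by $m_k$ converters with voltage $v_k$. Replace each line $kl$ by all $m_km_l$ lines between the two groups, with the same mismatch and with weight $\alpha w_{kl}/(m_km_l)$. The bound on $\bar\varsigma$ follows from \eqref{eq-flow}. Consider perturbations that are constant on each group and opposite in the two copies. After multiplication by $m_k/\alpha$, their equations \eqref{eq-modal} have a real matrix $F(s)$ that is continuous in $s\ge0$, with $F(0)=J+2\kappa\Pi$. As $s\to\infty$, $F(s)/s$ tends to a positive diagonal matrix. Thus $\det F(s)=0$ for some $s>0$.
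\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-fixed}]
\textit{1) Parameters.} Let $n=\max\{n_0,\lceil\pi/\delta\rceil\}$, where $n_0$ is a large absolute constant. Put $d=\pi/n$ and $h=n^{15}$. Let $r=\cos2d$ in case (a) and $r=2\cos d-1$ in case (b). Let $\ell$ be the least even integer with $r^\ell\le h^{-2}$, and set $L=n\ell$ and $b=h^{1/\ell}$. Since $1-r$ is of order $n^{-2}$,
\[
L=O(n^3\ln n),\qquad 1<b\le r^{-1/2}\le2 .
\]

\textit{2) The network for (a).} The \emph{chain} has nodes $P_0,\dots,P_L$ of multiplicity $h^3$. The phase of $P_i$ is $0$ for even $i$ and $d$ for odd $i$. Let $\sigma_i=\pm d$ be the phase of $P_i$ minus that of $P_{i-1}$. Line $P_{i-1}P_i$ has weight $h^2$ and mismatch $\sigma_i$. Its coefficient \eqref{eq-a} is therefore $h^2$ at $P_i$ and $h^2e^{2j\sigma_i}$ at $P_{i-1}$.

The \emph{ladder} has nodes $G_0,\dots,G_n$ of multiplicity one and phase zero. Line $G_{p-1}G_p$ has weight one and zero mismatch. The rung $G_pP_{p\ell}$ has weight $h$ and mismatch $-d$. We verify the hypotheses of Lemma~\ref{lem-double} with $o=P_0$ and $o'=G_n$.

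\textit{3) Rescaling.} Introduce $g_p\in\mathbb C$ and $x_i,y_i\in\mathbb R$ by
\[
\xi_{G_p}=h^{p-1}g_p,\qquad \xi_{P_i}=h^{-2}b^i(x_i/h+jy_i),
\]
and fix $y_0=0$. Divide $(J\xi)_{G_p}$ by $h^p$ and $(J\xi)_{P_i}$ by $b^i$. Since $b^{p\ell}=h^p$, the resulting linear map differs by $O(1/h)$, in the operator norm induced by the maximum norm, from the map
\begin{subequations}\label{eq-lead}
\begin{align}
G_p:&\quad e^{-jd}g_p-g_{p+1},\label{eq-leadG}\\
P_i:&\quad x_i+jb^{-i}\bigl(\Delta_i-e^{2j\sigma_{i+1}}\Delta_{i+1}\bigr)-f_i.\label{eq-leadP}
\end{align}
\end{subequations}
Here $\Delta_i=b^iy_i-b^{i-1}y_{i-1}$ for $1\le i\le L$, and $\Delta_0=\Delta_{L+1}=g_{n+1}=0$. The rung terms are $f_{p\ell}=e^{-jd}g_p$, and $f_i=0$ for all other $i$.

\textit{4) Invertibility.} Let $A$ be the square real matrix of \eqref{eq-lead} without the imaginary row of $P_0$. Consider a right-hand side of maximum norm at most one. Back substitution in \eqref{eq-leadG} gives $g_p=O(n)$. The imaginary parts of \eqref{eq-leadP} read
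\[
\Delta_i-r\Delta_{i+1}=b^iF_i,\qquad 1\le i\le L,
\]
with $F_i=O(n)$. Since $rb\le1$,
\[
\Delta_i=\sum\nolimits_{k\ge i}r^{k-i}b^kF_k=O(nLb^i).
\]
Summing gives $y_i=O(nL^2)$, and the real parts give $x_i=O(nL)$. So $A$ is invertible, with $\|A^{-1}\|_\infty=O(n^7\ln^2n)$. In particular,
\begin{equation}\label{eq-small}
\|A^{-1}\|_\infty^2/h\to0\quad\text{as }n\to\infty.
\end{equation}
A Neumann series now proves hypothesis (i).

\textit{5) Sign reversal.} Solve \eqref{eq-lead} with right-hand side $j$ at $G_n$ and zero in all other retained rows. Then $f_{p\ell}=je^{j(n-p)d}$. Let $\gamma_0$ be the value of the deleted row. Multiply the imaginary part of \eqref{eq-leadP} by $(rb)^i$ and sum over $0\le i\le L$. The terms in $\Delta$ telescope to zero, which leaves
\[
\gamma_0=-\sum_{p=0}^n(r^\ell h)^p\cos\bigl((n-p)d\bigr)=1+O(1/h),
\]
because $nd=\pi$ and $r^\ell h\le1/h$. By \eqref{eq-small}, the solution of the exact rescaled system differs from this solution by $o(1)$ in the maximum norm. The deleted row has bounded norm, and its own perturbation contributes $O(\|A^{-1}\|_\infty/h)=o(1)$. Its exact value is thus $\gamma=1+o(1)$. In the original variables,
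\[
J\xi=j(\gamma\mathbf e_{P_0}+h^n\mathbf e_{G_n}),
\]
which is hypothesis (ii) when $n_0$ is large.

Lemma~\ref{lem-double} yields an unstable network of $O(Lh^3)=O(n^{49})$ converters. Only the chain lines have a nonzero angle across them, so $|\bar\varsigma|\le2\alpha d/h\le\alpha\delta$. This proves (a).

\textit{6) Case (b).} Set all mismatches to zero and give the ladder nodes the phase $d$. Replace line $P_{i-1}P_i$ by two lines of weight $2h^2$ through a new node $Q_i$, which has multiplicity one and the phase of $P_i$. Then \eqref{eq-leadG} is unchanged, while $f_{p\ell}=e^{jd}g_p$.

Put $\xi_{Q_i}=h^{-2}b^iq_i$ and divide $(J\xi)_{Q_i}$ by $b^i$. Up to $O(1/h)$, this row is
\[
2(q_i-jy_i)+2e^{-j\sigma_i}(q_i-jy_{i-1}/b).
\]
The coefficient of $q_i$ is bounded away from zero. Eliminating the $q_i$ from the leading-order system therefore enlarges its right-hand side by at most a constant factor, and it replaces \eqref{eq-leadP} by
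\[
x_i+jb^{-i}\Bigl(\frac{2\Delta_i}{1+e^{j\sigma_i}}-\frac{2e^{2j\sigma_{i+1}}\Delta_{i+1}}{1+e^{j\sigma_{i+1}}}\Bigr)-f_i .
\]
For $\sigma=\pm d$,
\[
\re\frac{2}{1+e^{j\sigma}}=1,\qquad\re\frac{2e^{2j\sigma}}{1+e^{j\sigma}}=2\cos d-1=r.
\]
The imaginary parts thus give the same recursion as before, and Steps 4 and 5 apply. Now $f_{p\ell}=je^{j(n-p+2)d}$, so $\gamma_0=\cos2d+O(1/h)$ and again $\gamma=1+o(1)$. Lemma~\ref{lem-double} proves (b), with the same size bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-metzler}]
Rotate the frame so that $|\theta_k|\le\delta/2<\pi/4$, and set $g_k=e^{-j\pi/4}v_k\xi_k$. Under (i) and (ii), \eqref{eq-flow} and \eqref{eq-lin} give
\[
\dot g_k=\sum\nolimits_lw_{kl}(g_l-g_k)+\bigl(e^{j\varphi}\bar\varsigma_k-\tfrac\alpha2\bigr)g_k+\tfrac\alpha2\,je^{2j\theta_k}\bar g_k .
\]
In the coordinates $(\re g_k,\im g_k)$, the nonzero off-diagonal entries are the weights $w_{kl}$ between nodes and $\frac\alpha2\cos2\theta_k\mp\rho_k$ within node $k$. By (iii), all of them are positive, so the matrix is irreducible and Metzler. The null vector $\xi=j\one$ becomes $g_k=|v_k|e^{j(\pi/4+\theta_k)}$, whose real and imaginary parts are positive. By the Perron--Frobenius theorem \cite{berman}, an eigenvalue of such a matrix that has a positive eigenvector is algebraically simple and exceeds the real part of every other eigenvalue. Hence the steady state is stable.
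\end{proof}

\end{document}
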